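\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf The Tracking Radius of Zeroth-Order Oracles in Formation\\ in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents in $\R^d$ that must hold a formation and follow the minimisers of a drifting function, of which each agent reads one value per step. Let the function have an $L$-Lipschitz gradient, Polyak-\L{}ojasiewicz constant $s$ and drift $\eta$ per step, with $\kappa=L/s\ge2$. Existing bounds on the squared tracking radius are at least of order $\kappa\eta/s$, however many agents are used. We prove that for every $d\ge4$ and every connected graph with $n>d$ vertices and diameter $D$, the best squared radius of a deterministic controller is $(\eta D/s)(1+\kappa(nD)^{-2/(d-1)})$, up to absolute constants. For $d=3$ the same holds up to a factor $O(\log^3\kappa)$. The lower bound remains true if the agents can also read gradients.
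\end{abstract}

\section{INTRODUCTION}

A team of mobile sensors following a moving source solves an optimisation problem whose objective changes while it is being solved. Each sensor is a zeroth-order oracle: it returns the value of the field at its own position. The team cannot settle on the minimiser, so its performance is measured by the radius of the neighbourhood in which it eventually stays. A larger team collects more values per step, but it may need longer to agree on a move. This paper determines how these two effects set the best possible radius.

Gradient climbing by formations has been studied in \cite{ogren,khong}, among other works. Our setting is that of Michael, Zelazo, Wood, Manzie and Shames \cite{source}, in which the field has an $L$-Lipschitz gradient, satisfies the Polyak-\L{}ojasiewicz (PL) inequality with constant $s$, and changes by at most $\eta$ per step. Their Theorem~2 keeps a formation potential bounded. For the same controller, the proof of their Proposition~1 gives the limiting bound
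\begin{equation}\label{eq:old}
\frac{\eta+\eta^*}{2\alpha s^2}+\frac{\bar\delta^2}{4s^2}
\end{equation}
on the squared distance to the minimisers. Here $\alpha\le1/L$ is the step size, $\eta^*$ is the drift of the optimal value, and $\bar\delta$ includes an assumed bound on the gradient estimates. The sequel \cite{sequel} simplifies the controller and treats every dimension, with a drift term of the same form. Both bounds are at least of order $\kappa\eta/s$, where $\kappa=L/s$, for any number of agents. For a single decision maker, zeroth-order tracking bounds under strong convexity are given in \cite{maass}, and stationarity bounds for online direct search in \cite{robert}.

Lower bounds for nonconvex problems have mostly concerned a fixed function. Gradient descent is optimal for PL functions when the dimension may grow with $\kappa$ \cite{yue}. In fixed dimension, stationary points can be found by trapping the gradient flow between sampled walls \cite{bubeck,hollender,zhou}, and lower bounds built on a hidden valley go back to Vavasis \cite{vavasis}. Recent work shows that gradient descent is optimal for finding stationary points when $d\ge7$ \cite{seven}; see \cite{fixed} for lower dimensions. These results do not give the tracking radius under drift.

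We show that $n$ agents in formation, on a connected graph of diameter $D$, can attain a squared radius of order
\begin{equation}\label{eq:rate}
\mathcal{R}:=\frac{\eta D}{s}\left(1+\frac{\kappa}{(nD)^{2/(d-1)}}\right).
\end{equation}
We also show that no deterministic controller that keeps formation does better when $d\ge4$. The constants depend on nothing, not even on $d$. For $d=3$ a factor $O(\log^3\kappa)$ remains between the two bounds. Compared with \cite{source}, the formation is exact and the second term of \eqref{eq:old} disappears. On graphs of bounded diameter the first term is divided by $n^{2/(d-1)}$, until it reaches the floor $\eta/s$. The controller adapts the traps of \cite{bubeck,hollender,zhou} to a rigid formation. The main contribution is the lower bound. It uses a valley that is filled in behind the agents while it grows ahead of them, steered by a strategy for a variant of Conway's angel game \cite{conway}.

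Section~\ref{sec:problem} states the problem. Section~\ref{sec:trap} analyses one batch of readings, and Section~\ref{sec:main} gives the controller and both bounds. Section~\ref{sec:examples} evaluates them on some networks. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Agent $i\in\{1,\dots,n\}$ has position $x^i_k\in\R^d$ at step $k$, where $d\ge3$. It moves according to
\[
x^i_{k+1}=x^i_k+u^i_k
\]
and reads $y^i_k=f_k(x^i_k)$. The agents share a coordinate frame and communicate over a graph $\mathcal G$, with graph distance $d_{\mathcal G}$ and diameter $D$.

\begin{assumption}\label{ass:graph}
The graph $\mathcal G$ is undirected and connected, and $n\ge d+1$.
\end{assumption}

This is implied by the condition of \cite{source} that the graph be connected and every agent have at least $d$ neighbours. The assumptions on the field are those of \cite{source}.

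\begin{assumption}[Lipschitz gradient]\label{ass:lip}
Each $f_k:\R^d\to\R$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[PL inequality]\label{ass:pl}
Each $f_k$ attains its minimum $f_k^*$ on a nonempty set $\mathcal X_k^*$, and $\|\nabla f_k\|^2\ge2s(f_k-f_k^*)$, where $0<s\le L$.
\end{assumption}

\begin{assumption}[Drift]\label{ass:drift}
There is $\eta>0$ with $|f_{k+1}(x)-f_k(x)|\le\eta$ for all $k$ and $x$.
\end{assumption}

It follows that $|f^*_{k+1}-f^*_k|\le\eta$. A sequence satisfying Assumptions~\ref{ass:lip}--\ref{ass:drift} is called \emph{admissible}.

A \emph{controller} is a deterministic rule that may use $\mathcal G,L,s,\eta$, has memory, and passes information along one edge per step. Thus, for given initial positions, $x^i_k$ is a function of the readings
\begin{equation}\label{eq:info}
y^j_t\quad\text{with}\quad t\le k-\max\{1,d_{\mathcal G}(i,j)\}.
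\end{equation}

\begin{definition}
A controller \emph{keeps formation} if there are distinct points $p^1,\dots,p^n$ and a time $k_0$ such that $x^i_k-x^j_k=p^i-p^j$ for all $i,j$ and $k\ge k_0$, whatever values the readings take.
\end{definition}

The points $p^i$ are part of the design. The formation is a safety requirement, so it is not allowed to depend on the model of the field being correct.

\begin{problem}
The \emph{tracking radius} of a controller is
\[
M=\sup\ \limsup_{k\to\infty}\ \max_i\ \dist(x^i_k,\mathcal X^*_k),
\]
with the supremum over initial positions and admissible sequences. Find the infimum $M^*$ of $M$ over the controllers that keep formation.
\end{problem}

We write $a_+=\max\{a,0\}$. All constants implied by $O(\cdot)$ are absolute.

\section{Zeroth Order Trap}\label{sec:trap}

In this section $f$ is one function satisfying Assumptions~\ref{ass:lip} and~\ref{ass:pl}, with minimiser set $\mathcal X^*$, and
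\[
g:=\sqrt{2(f-f^*)/s}.
\]
The length estimate in the next lemma is standard; see \cite{karimi}.

\begin{lemma}\label{lem:flow}
Every solution of $\dot x=-\nabla f(x)$ converges to a minimiser, and along it $g$ decreases by at least the length travelled. In particular $\dist(x,\mathcal X^*)\le g(x)$. Moreover, $\{g<\mu\}$ is connected for every $\mu>0$.
\end{lemma}

\begin{proof}
Minimisers are equilibria. Elsewhere $\|\nabla f\|\ge sg$, so
\[
\dot g=-\|\nabla f\|^2/(sg)\le-\|\dot x\|\le-sg.
\]
This proves the first claims, and shows that the length remaining after time $t$ is at most $e^{-st}g(x(0))$. The map $x(0)\mapsto x(\infty)$ is therefore a locally uniform limit of continuous maps, and its image $\mathcal X^*$ is connected. The flow joins each point of $\{g<\mu\}$ to $\mathcal X^*$ inside that set.
\end{proof}

By the usual volume argument, a subset of a $q$-dimensional ball of radius $R$ has a $\delta$-net of at most $(1+2R/\delta)^q$ points. Fix a $1$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le3^d$. Then
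\[
\|x\|_*:=\max_{\nu\in\mathcal U}|\langle\nu,x\rangle|
\]
satisfies $\|x\|/2\le\|x\|_*\le\|x\|$. For $r>0$ define the set of walls
\[
\Sigma=\{x:\|x\|_*\le3r,\ \langle\nu,x\rangle\in r\mathbb Z\text{ for some }\nu\in\mathcal U\}.
\]

\begin{definition}
Let $m\ge1$ and $\delta=r/m$. A finite set $S$ is an \emph{$(r,m)$-trap} if, for every $\nu\in\mathcal U$ and $j\in\{-3,\dots,3\}$, each point $jr\nu+v$ with $v\perp\nu$ and $\|v\|\le7r$ is within $\delta$ of a point of $S$ lying in the hyperplane $jr\nu+\nu^\perp$.
\end{definition}

As in \cite{bubeck,hollender,zhou}, we sample the walls around a centre $c$ and move to the lowest sample. The value of $f$ at the centre need not become small, since a minimiser may lie between the walls. We therefore measure progress by
\[
E(c):=\min\{g(x)^2:\|x-c\|_*\le2r\}.
\]

\begin{theorem}\label{thm:trap}
Let $S$ be an $(r,m)$-trap, let $\varepsilon\ge0$, and suppose $f(c^+)\le\min_{c+S}f+\varepsilon$. With $\omega=(4L\delta^2+2\varepsilon)/s$,
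\[
E(c^+)\le\omega+\max\Big\{\big(\sqrt{E(c)}-r\big)_+^2,\ \frac{\omega^2}{4r^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Translate so that $c=0$. Let $p$ minimise $g$ on $\Sigma$, and put $\mu=g(p)$. The point $p$ lies in some hyperplane $jr\nu+\nu^\perp$, and $\|p\|\le6r$. Let $b$ be the projection of $\nabla f(p)$ on $\nu^\perp$, and let $p'=p-\delta b/\|b\|$, or $p'=p$ if $b=0$. Some $v\in S$ in the same hyperplane has $\|v-p'\|\le\delta$. Then $\langle\nabla f(p),v-p\rangle\le0$ and $\|v-p\|\le2\delta$, so $f(v)\le f(p)+2L\delta^2$. Hence
\begin{equation}\label{eq:mu}
E(c^+)\le g(c^+)^2\le\mu^2+\omega.
\end{equation}

The boundary of $Q=\{\|x\|_*\le3r\}$ is contained in $\Sigma$. Suppose $Q$ contains no minimiser. The flow from a point attaining $E(c)$ then reaches that boundary after a length of at least $r$. So $\mu\le\sqrt{E(c)}-r$, and \eqref{eq:mu} gives the claim. It also gives the claim if $\mu\le\omega/(2r)$.

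In the remaining case $Q$ contains a minimiser $x^*$ and $\mu>\omega/(2r)$. The set $U=\{g<\mu\}$ is connected, contains $x^*$ and misses $\Sigma$. It therefore lies in $Q$, and each $\langle\nu,\cdot\rangle$ avoids $r\mathbb Z$ on it. Thus $U$ has $\|\cdot\|_*$-diameter at most $r$. By \eqref{eq:mu},
\[
g(c^+)\le\mu+\omega/(2\mu)<\mu+r,
\]
so the flow from $c^+$ is in $U$ after a length of at most $r$. It follows that $\|x^*-c^+\|_*\le2r$ and $E(c^+)=0$.
\end{proof}

A rigid formation can sweep out a trap in at most $D$ steps. Put $A=27\cdot945$.

\begin{lemma}\label{lem:sweep}
Let $n\ge A^{d-1}$. There is $m\ge\max\{1,(nD)^{1/(d-1)}/A^2\}$ with the following property. For every $r>0$ there are sets $P,Z\subset\R^d$ with $|P|=n$ and $|Z|\le D$ such that $P+Z$ is an $(r,m)$-trap contained in $\{\|x\|\le9r\}$.
\end{lemma}

\begin{proof}
Let $a=n^{1/(d-1)}/A\ge1$, $b=\max\{1,D^{1/(d-1)}/A\}$ and $m=ab$. In $\nu^\perp$, take a $\delta$-net $P_\nu$ of the ball of radius $a\delta=r/b$, and an $(r/b)$-net $Z_\nu$ of the ball of radius $7r$. Put $P=\bigcup_\nu P_\nu$ and $Z=\bigcup_{\nu,|j|\le3}(jr\nu+Z_\nu)$. Then $P+Z$ is an $(r,m)$-trap. The points of $P$ and $Z$ have norm at most $r$ and $8r$ respectively, and
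\begin{align*}
|P|&\le3^d(3a)^{d-1}\le(27a)^{d-1}\le n,\\
|Z|&\le7\cdot3^d(15b)^{d-1}\le(945b)^{d-1}.
\end{align*}
If $b>1$, then $|Z|\le D$. If $b=1$, replace $(P,Z)$ by $(P+Z,\{0\})$, noting that $|P+Z|\le(Aa)^{d-1}=n$. Finally add points of norm at most $r$ to $P$ until $|P|=n$.
\end{proof}

\section{Optimal Tracking in Formation}\label{sec:main}

The controller works in rounds, each with a centre $c$ known to all agents. The first centre is $x^1_0$. The agents stay still while it is relayed, and the first round starts at step $D$.

Suppose $n\ge A^{d-1}$, and take $P=\{p^1,\dots,p^n\}$ and $Z$ from Lemma~\ref{lem:sweep}. A round has three parts: (i) for each $z\in Z$ in turn, agent $i$ occupies $c+z+p^i$ and takes a reading; (ii) the agents wait $D-1$ steps, each forwarding the lowest reading from (i) that it knows, together with its location, with ties broken lexicographically; (iii) the location of the lowest reading becomes the next centre. A round lasts $|Z|+D-1<2D$ steps and respects \eqref{eq:info}.

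If $n<A^{d-1}$, a finite-difference gradient step in the manner of \cite{source,sequel} is enough. The formation consists of $0,he_1,\dots,he_d$ and further points of norm at most $h=\sqrt{\eta D/(Ld)}$. A round lasts $D$ steps, in which the readings taken at its start at $c,c+he_1,\dots,c+he_d$ are relayed. The next centre is $c-\hat\nabla/L$, where $\hat\nabla$ is the forward-difference gradient.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:graph}--\ref{ass:drift}, this controller keeps formation from step $D$ on. If $n\ge A^{d-1}$, then for every $r>0$
\begin{equation}\label{eq:anyr}
M\le14r+\frac{12\kappa r}{m^2}+\frac{24\eta D}{sr}.
\end{equation}
With $r^2=\eta D/(s(1+\kappa/m^2))$ in that case, the controller has $M^2\le C_0\mathcal R$ for every $n$, where $C_0$ is an absolute constant and $\mathcal R$ is given by \eqref{eq:rate}.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:upper}.
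\end{proof}

\begin{remark}
On a general graph the controller uses memory and relaying, which the controller of \cite{source} does not. On a complete graph it needs neither. For $n\ge A^{d-1}$ it is then the rule $x^i_{k+1}=x^{j}_k+p^i$, where $j$ is the agent with the lowest current reading.
\end{remark}

For the converse, put $\Lambda=1$ if $d\ge4$ and $\Lambda=\lceil\log_2\kappa\rceil^3$ if $d=3$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for $\kappa\ge2$, every controller that keeps formation satisfies
\begin{equation}\label{eq:lower}
M^2\ge c_0\,\frac{\eta\tau}{s}\left(1+\frac{\kappa}{\Lambda\,(n\tau)^{2/(d-1)}}\right)
\end{equation}
with $\tau=\lceil D/2\rceil$. Every controller, in formation or not, satisfies \eqref{eq:lower} with $\tau=1$. Both statements remain true if each reading also contains $\nabla f_k(x^i_k)$.
\end{theorem}

\begin{proof}
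Appendices~\ref{app:game} and~\ref{app:valley} supply two lemmas, and Appendix~\ref{app:lower} combines them.
\end{proof}

Since $D/2\le\lceil D/2\rceil\le D$, the two theorems give our main result.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:drift} with $\kappa\ge2$,
\[
\frac{c_0}{2\Lambda}\,\mathcal R\le(M^*)^2\le C_0\,\mathcal R .
\]
In particular $(M^*)^2=\Theta(\mathcal R)$ for $d\ge4$, uniformly in the dimension, the graph, $L$, $s$ and $\eta$.
\end{corollary}

The exponent has a geometric explanation. In units where slope and curvature are of order one, a valley has depth $R$ and width $\sqrt R$ at distance $R$ from its start. It covers a fraction of about $R^{-(d-1)/2}$ of the sphere of radius $R$. A batch of $nD$ readings can therefore be sure to find it only up to $R\approx(nD)^{2/(d-1)}$. The work in Theorem~\ref{thm:lower} is to show that remembering earlier batches does not extend this range.

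\section{Examples}\label{sec:examples}

The following are consequences of the theorems; no simulations are reported.

\emph{Complete graphs.} For $d\ge4$ the optimal squared radius is of order $(\eta/s)(1+\kappa n^{-2/(d-1)})$, with or without a formation constraint. The order $\kappa\eta/s$ of the drift term in \eqref{eq:old} is thus optimal for $n=2^{O(d)}$, and larger teams improve on it. The floor $\eta/s$ is reached exactly when $n^{2/(d-1)}$ is at least of order $\kappa$.

\emph{Three dimensions.} Here $\mathcal R=(\eta/s)(D+\kappa/n)$. The term in $\kappa$ is divided by the full number of agents on every connected graph, and the diameter enters additively. Up to logarithms, the best path has $n\approx\kappa^{1/2}$ and squared radius $\kappa^{1/2}\eta/s$. The best cubic grid graph has $n\approx\kappa^{3/4}$ and squared radius $\kappa^{1/4}\eta/s$.

\emph{Paths in higher dimension.} For a path, $\mathcal R$ is of order $(\eta/s)(n+\kappa n^{(d-5)/(d-1)})$. Lengthening the path can help when $d\le4$, but gains at most a constant factor when $d\ge5$. On such graphs $\mathcal R$ may exceed $\kappa\eta/s$. By Theorem~\ref{thm:lower} this cost cannot be avoided if the formation is to be exact.

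\section{Conclusion}

We have found, up to absolute constants, the best radius within which a formation of zeroth-order oracles can track the minimisers of a drifting PL function, for every connected network in dimension at least four. In dimension three the squared radius is determined only up to $O(\log^3\kappa)$, and we do not know whether this factor can be removed. The constants are large and have not been optimised. The spacing of the formation is chosen by the controller. For large teams a prescribed safety distance can be met by increasing $r$ in \eqref{eq:anyr}, but we do not claim optimality under that constraint. Randomised controllers are also left open.

\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

From step $D$ on, all agents use the same centre and the same shift, whatever the readings. The formation is therefore kept.

Let $n\ge A^{d-1}$. Let $E_j$ be the value of $E$ at the centre of round $j$, for the field at the start of that round. The readings used in the round differ from the values of this field by at most $\eta D$. Theorem~\ref{thm:trap} thus applies with $\varepsilon=4\eta D$, that is, with
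\[
\omega=4\kappa r^2/m^2+8\eta D/s .
\]
The function $g^2$ changes by at most $4\eta/s$ per step, hence by at most $\omega$ in a round. So
\[
E_{j+1}\le2\omega+\max\big\{(\sqrt{E_j}-r)_+^2,\ \omega^2/(4r^2)\big\}.
\]
Put $R=r+3\omega/r$ and $\bar E=\max\{E_j,R^2\}$. Then
\[
(\sqrt{\bar E}-r)^2\le\bar E-rR\le\bar E-3\omega
\]
and $\omega^2/(4r^2)\le R^2-3\omega$. Hence $E_{j+1}\le\max\{E_j,R^2\}-\omega$, and $E_j\le R^2-\omega$ for all large $j$. At every step of such a round, some point within distance $4r$ of the centre has $g\le R$. All agents are within $9r$ of the centre, so Lemma~\ref{lem:flow} gives $M\le13r+R$. This is \eqref{eq:anyr}. The stated choice of $r$ gives
\[
M^2\le38^2\,\frac{\eta D}{s}\Big(1+\frac{\kappa}{m^2}\Big)\le38^2A^4\mathcal R .
\]

Now let $n<A^{d-1}$, and let $f$ be the field at the start of a round. We have $\|\hat\nabla-\nabla f(c)\|\le Lh\sqrt d/2$. By Assumption~\ref{ass:lip},
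\[
f(c-\hat\nabla/L)\le f(c)-\frac{\|\nabla f(c)\|^2}{2L}+\frac{Ldh^2}{8}.
\]
The gap $f_k-f_k^*$ changes by at most $2\eta D$ in a round. The gap $\epsilon_j$ at the centre at the start of round $j$ therefore satisfies $\epsilon_{j+1}\le(1-1/\kappa)\epsilon_j+3\eta D$. Over all steps, the gap at the centre has upper limit at most $5\kappa\eta D$. By Lemma~\ref{lem:flow},
\[
M\le\sqrt{10\kappa\eta D/s}+h\le5\sqrt{\kappa\eta D/s}.
\]
Since $D<n$, we have $(nD)^{2/(d-1)}<A^4$, and so $M^2\le25A^4\mathcal R$. \qed

\subsection{An Evasion Game}\label{app:game}

Put $d'=d-1$, and fix integers $N,J\ge1$. In round $i=0,1,\dots$ an opponent names a set $O_i$ of at most $N$ points of $\R\times\R^{d'}$. An evader then fixes a path $\hat\gamma:\R\to\R^{d'}$ on $[i,i+1]$. Both players see all earlier moves.

This resembles the game of an angel that always moves forward, which is known to escape in three dimensions \cite{kutz,bollobas}. Here, however, the required clearance grows with the distance ahead at which a point is named. We use a random path with one term per scale, an idea from \cite{bpp,hm}, and derandomise it by conditional expectations as in \cite{es}.

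\begin{lemma}\label{lem:game}
Let $\rho=N^{-1/d'}/2000$ if $d'\ge3$, and $\rho=N^{-1/2}J^{-3/2}/2000$ if $d'=2$. The evader can ensure that $\hat\gamma$ is $1$-Lipschitz, vanishes on $(-\infty,1/8]$, and satisfies
\begin{equation}\label{eq:clear}
\|\hat\gamma(u)-z\|>\rho\sqrt{u-i}
\end{equation}
whenever $(u,z)\in O_i$ and $1\le u-i<2^J$.
\end{lemma}

\begin{proof}
\emph{The path.} For $j=-3,\dots,J-1$, a \emph{cell} of level $j$ is an interval $I=(t+2^j,t+3\cdot2^j)$ whose \emph{date} $t$ is a nonnegative multiple of $2^{j+1}$. Let $\psi_I(u)=\dist(u,\R\setminus I)$. Put $\lambda_j=2^{-j/8}/16$ if $d'\ge3$, and $\lambda_j=1/(4J)$ if $d'=2$. Since $\sum_{j\ge0}2^{-j/8}<12.1$, the weights sum to at most $1$ in both cases. The path is
\[
\hat\gamma(u)=\sum_j\ \sum_{I\text{ of level }j}\lambda_j\,\psi_I(u)\,\xi_I,\qquad\|\xi_I\|\le1 .
\]
Cells of one level are disjoint, so $\hat\gamma$ is $1$-Lipschitz. It vanishes on $(-\infty,1/8]$.

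The evader decides the vectors $\xi_I$ in order of date, taking higher levels first at equal dates. In round $i$ it decides the cells with date in $[i,i+1)$. This fixes $\hat\gamma$ up to $i+1$.

Of two cells that meet, the one of higher level is decided first. Indeed, let their levels be $j<j'$ and their dates $t,t'$. The number $t'+2^{j'}$ is a multiple of $2^{j+1}$ smaller than $t+3\cdot2^j$. It is thus at most $t+2^{j+1}$, and so $t'\le t$.

\emph{Risk.} Ignore named points outside the range $1\le u-i<2^J$. A remaining point has \emph{rank} $k\in\{0,\dots,J-1\}$ if $2^k\le u-i<2^{k+1}$. Its \emph{risk} at any moment is the probability that \eqref{eq:clear} fails, when the undecided $\xi_I$ are independent and uniform in the unit ball.

Consider a point of rank $k$ at the moment it is named. Cells of level above $k$ that contain $u$ have date less than $i$, and are already decided. Cells of levels $k-2$ and $k-3$ that contain $u$ have date greater than $i$, and are undecided. Since $u\ge2^k$, the sums of $\psi_I(u)$ over these two levels are the distances from $u$ to the odd multiples of $2^{k-2}$ and of $2^{k-3}$. Those two sets are $2^{k-3}$ apart, so one of the distances is at least $2^{k-4}$.

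Conditionally on all vectors except that of the corresponding cell, $\hat\gamma(u)$ is uniform in a ball of radius at least $\lambda_k2^{k-4}$. The forbidden ball has radius less than $\rho2^{(k+1)/2}$. The initial risk is therefore at most
\[
\pi_k:=\big(23\rho\,2^{-k/2}/\lambda_k\big)^{d'}.
\]

\emph{The strategy.} The evader chooses $\xi_I$ so that the total risk of the points named so far with $u\in I$ does not increase. This is possible because the average of the new total over $\xi_I$ is the old total. No other risk changes.

To see that risk cannot accumulate at one point, regard it as a divisible mass, created when a point is named. When $I$ is decided, redistribute the mass among the points with $u\in I$, discarding any excess, so that each holds its new risk. Any cell decided later that contains one of these points has a lower level than $I$. Mass created at rank $k$ thus takes part in redistributions of strictly decreasing levels, all at most $k$. In total it moves less than $\sum_{j\le k}2^{j+1}\le2^{k+2}$ along the $u$-axis.

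Consequently, mass of rank $k$ that reaches the coordinate $u$ was created in a round $i\in(u-6\cdot2^k,u+3\cdot2^k)$. There are at most $9\cdot2^k$ such rounds. Every risk is therefore always at most
\[
9N\sum_{k=0}^{J-1}2^k\pi_k .
\]
For $d'\ge3$ this is at most $9(0.184)^3\sum_{k\ge0}2^{-k/8}<1$. For $d'=2$ it equals $9\cdot92^2/2000^2<1$. Once all cells containing $u$ are decided, the risk is $0$ or $1$. Hence it is $0$.
\end{proof}

\subsection{A Moving Valley}\label{app:valley}

Let $\theta=1/200$, and let $\gamma:\R\to\R^{d-1}$ be $\theta$-Lipschitz and zero on $(-\infty,0]$. We cut a valley along the graph of $\gamma$ into a smoothed cone. The apex of the cone is placed by a parameter $t$, and the lowest point of the valley lies about $\ell$ further on.

Let $\varphi(u)$ equal $0$, $u^2$ and $2u-1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$ respectively. For $\ell\ge3$ the depth of the valley is
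\[
a(u)=\varphi(u)-2\varphi(u-\ell)+\varphi(u-2\ell).
\]
It vanishes outside $[0,2\ell+1]$ and equals $\varphi(u)$ for $u\le\ell$. It satisfies $0\le a\le2u_+$, $|a'|\le2$, $|a''|\le4$ and $|\partial_\ell a|\le4$.

For $u\ge0$ and $z\in\R^{d-1}$ put $W=u+1$, $q=\|z\|^2/W$ and $\bar q=(1-q)_+$. Fix a smooth probability density $\chi$ with support in $(0,1)$. Define
\begin{align*}
B(u,z)&=\sqrt{1+(u-2)^2+\|z\|^2}\quad(u\in\R),\\
H(u,z)&=-a(u)\,\bar q^{\,2},\\
Y(u)&=\int\gamma\big(t+u-\sigma\sqrt W\big)\chi(\sigma)\,d\sigma .
\end{align*}
For $x=(x_1,x')\in\R\times\R^{d-1}$ and $u=x_1-t$, let
\begin{align}
F_{t,\ell}(x)={}&B\big(u,x'-\gamma(t)\big)+H\big(u,x'-Y(u)\big)\nonumber\\
&+(\|x\|-10K)_+^2/K,\label{eq:field}
\end{align}
where the term in $H$ is read as zero for $u\le0$. Note that $Y(u)$ depends only on $\gamma$ up to $x_1$, and
\begin{equation}\label{eq:Yclose}
\|Y(u)-\gamma(x_1)\|\le\theta\sqrt W .
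\end{equation}

\begin{lemma}\label{lem:valley}
There are absolute constants $\ell_0\ge3$ and $C_1\ge1$ such that, for $K\ge\ell_0$, $t,t'\in[0,K]$ and $\ell,\ell'\in[\ell_0,K]$:
\begin{enumerate}
\item[(a)] $\nabla F_{t,\ell}$ is $C_1$-Lipschitz;
\item[(b)] $|F_{t,\ell}-F_{t',\ell'}|\le C_1(|t-t'|+|\ell-\ell'|)$ on $\R^d$;
\item[(c)] $F_{t,\ell}$ has a unique minimiser, whose first coordinate is in $(t+\ell,t+\ell+1)$, and $F_{t,\ell}$ satisfies the PL inequality with constant $1/(C_1K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parts (a) and (b).} For $v>0$ let $\Gamma(b,v)=\int\gamma(b-\sigma v)\chi(\sigma)d\sigma$. It is smooth, and its first partial derivatives have norm at most $\theta$. Each has the form $v^{-1}\int\gamma'(\zeta)\chi_1((b-\zeta)/v)d\zeta$ with a fixed smooth, compactly supported $\chi_1$. The second derivatives are therefore $O(1/v)$. Since $Y(u)=\Gamma(t+u,\sqrt W)$,
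\[
\|Y'\|\le2\theta,\qquad\|Y''\|+\|\partial_tY\|=O(W^{-1/2}),
\]
where $\partial_t$ is taken at fixed $x_1$. Next,
\[
\partial_uH=-a'\bar q^{\,2}-2a\bar qq/W,\qquad\nabla_zH=4a\bar qz/W .
\]
These are locally Lipschitz and vanish at $u=0$. On the support of $H$ we have $a\le2W$ and $\|z\|\le\sqrt W$. Hence $\partial_uH=O(1)$ and $\|\nabla_zH\|=O(\sqrt W)$. Almost everywhere on $\{q<1\}$,
\begin{equation}\label{eq:hess}
\begin{aligned}
\partial_u^2H&=-a''\bar q^{\,2}+O(1/W),\\
\|\partial_u\nabla_zH\|&=O(\|z\|/W),\\
\nabla_z^2H&=(4a/W)(\bar qI-2zz^T/W).
\end{aligned}
\end{equation}
The Hessian of the second term of \eqref{eq:field} thus has operator norm $O(1+\|\nabla_zH\|\|Y''\|)=O(1)$. Its derivative in $t$ is $O(1+\|\nabla_zH\|\|\partial_tY\|)=O(1)$, and its derivative in $\ell$ is at most $4$ in absolute value. For the first term, $\|\nabla B\|\le1$ and $\|\nabla^2B\|\le1/B\le1$. The third term does not depend on $t$ or $\ell$, and its gradient is $(2/K)$-Lipschitz. This proves (a) and (b).

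\emph{A straight valley.} Let $G_0=B+H$ and
\[
\Omega=\{(u,z):\ell<u<\ell+1,\ \|z\|<1/2\}.
\]
We claim that $\|\nabla G_0\|\ge1/10$ on $\{u\ge0\}\setminus\Omega$. We may assume that
\[
\beta:=\|\nabla_zG_0\|=\|z\|(1/B+4a\bar q/W)<1/10 .
\]
Put $V=(u-2)/B-a'\bar q^{\,2}$. Where $\bar q>0$ we have $q\le\sqrt q\le\|z\|$. Hence $|\partial_uG_0-V|\le\beta/2<1/20$, and it is enough to show $|V|\ge0.4$. From $\|z\|/B<1/10$ we get
\[
(u-2)^2/B^2\ge0.99-1/B^2 .
\]
There are three cases.
\begin{itemize}
\item If $u\le1$ or $u\ge\ell+1$, the two terms of $V$ do not have opposite signs, and $B^2\ge2$. So $|V|\ge0.7$.
\item If $1<u<\ell+1$ and $\|z\|\ge1/2$, then $a\ge W/2$, which gives $\bar q\le\beta<1/10$. Also $B^2\ge5/4$. So $|V|\ge\sqrt{0.19}-0.02>0.4$.
\item If $1<u\le\ell$ and $\|z\|<1/2$, then $a'=2$ and $\bar q\ge7/8$. So $V\le1-2(7/8)^2<-0.5$.
\end{itemize}

\emph{The bent valley.} Write $F=F_{t,\ell}$. On the support of the second term of \eqref{eq:field},
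\[
\|x\|\le(1+\theta)(3K+1)+\sqrt{2K+2}<10K .
\]
Consider the ball $\|x\|<10K$, where the third term vanishes. For $u\le0$ we have $\|\nabla F\|=\|\nabla B\|\ge2/\sqrt5$. For $u\ge0$, use the coordinates $u$ and $z=x'-Y(u)$, in which $F$ becomes
\[
G(u,z)=B\big(u,z+Y(u)-\gamma(t)\big)+H(u,z).
\]
The chain rule gives $\|\nabla G\|\le2\|\nabla F\|$. By \eqref{eq:Yclose}, $\|Y(u)-\gamma(t)\|\le2\theta W$. Also $\|\nabla^2B\|\le1/B\le4/W$. Therefore
\[
\|\nabla G-\nabla G_0\|\le8\theta+\|Y'\|\le1/20 .
\]
So $\|\nabla F\|\ge1/40$ at all points of the ball except those corresponding to $\Omega$.

On $\Omega$ we have $a''=-4$, $\bar q=1-O(1/\ell)$ and $a/W=2+O(1/\ell)$. By \eqref{eq:hess}, $\nabla^2H=\operatorname{diag}(4,8I)+O(1/\ell)$ there. The first term of $G$ has Hessian of norm $O(1/\ell+\|Y''\|)=O(\ell^{-1/2})$. Choose $\ell_0$ so large that $\nabla^2G\succeq I$ on the convex set $\Omega$.

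\emph{The far field.} Let $\|x\|=10K+b$ with $b\ge0$. The apex $(t+2,\gamma(t))$ has norm at most $3K$. The radial derivative of the first term of \eqref{eq:field} is thus at least $(\|x\|-3K)/(\|x\|+4K)\ge1/2$. Hence $\|\nabla F\|\ge1/2+2b/K$.

\emph{Part (c).} The function $F$ is coercive, and all its critical points correspond to points of $\Omega$. So it has a unique minimiser, located there. On $\Omega$, strong convexity of $G$ gives
\[
F-F^*\le\|\nabla G\|^2/2\le2\|\nabla F\|^2 .
\]
Since $a=O(K)$, on the rest of the ball $F-F^*=O(K)$, while $\|\nabla F\|\ge1/40$. In the far field,
\[
F-F^*\le O(K)+b+b^2/K=O(K)\|\nabla F\|^2 .
\]
These three bounds give the PL inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the controller and the initial positions.

\emph{Delay.} For all large $k$, the positions of all agents at step $k$ are determined by the readings up to step $k-\tau$. For $\tau=1$ this is \eqref{eq:info}. Suppose the controller keeps formation, $k\ge k_0$ and $\tau=\lceil D/2\rceil$. For each agent $j$ there is an agent $i$ with $d_{\mathcal G}(i,j)\ge\tau$. Changing one reading $y^j_t$ with $t>k-\tau$ leaves $x^i_k$ unchanged, and hence, by the formation, all positions at step $k$. Changing such readings one at a time proves the assertion.

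We describe two kinds of \emph{episode}. Each starts from a fixed rest field, at any large step and after any history, and ends with agent $1$ far from the minimiser. After an episode, its fields are played in reverse order back to the rest field, and the next episode of the same kind begins. As the controller is deterministic, this defines one admissible sequence on which the error recurs infinitely often.

\emph{The first term.} Let $w^2=2\eta\tau/s$ and
\[
f^\lambda(x)=\tfrac34s\|x\|^2+\lambda\eta\tau\sin(x_1/w),\qquad|\lambda|\le1 .
\]
The Hessian lies between $sI$ and $2sI\preceq LI$. Starting from $\lambda=0$, move $\lambda$ to $1$ or to $-1$ in $\tau$ equal steps. Both choices are admissible, and they lead to the same final positions. The two final minimisers satisfy $x_1/w=\mp\frac13\cos(x_1/w)$, so they are at least $w/2$ apart. For one choice, agent $1$ is at least $w/4$ from the minimiser. Hence
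\begin{equation}\label{eq:first}
M^2\ge\eta\tau/(8s).
\end{equation}

\emph{The second term.} Apply Lemma~\ref{lem:game} with $N=n\tau$ and $J=\lceil\log_2\kappa\rceil$. Put $K=\kappa/C_1^2$ and
\begin{align*}
\Delta&=\max\{9/(\theta\rho)^2,\ 8(2\ell_0+1)\}\\
&=O\big(\Lambda(n\tau)^{2/(d-1)}\big).
\end{align*}
Given \eqref{eq:first}, it suffices to bound $M^2$ below by an absolute constant times $\kappa\eta\tau/(s\Delta)$. If $K<6\Delta$, then \eqref{eq:first} already does so. Assume $K\ge6\Delta$.

Redefine $w$ by $w^2=\eta\tau/(2L\Delta)$. We use the fields
\[
x\mapsto(Lw^2/C_1)\,F_{t,\ell}(x/w),
\]
built on the path $\gamma(b)=\theta\Delta\,\hat\gamma(b/\Delta)$, where $\hat\gamma$ is the evader's path. By Lemma~\ref{lem:valley} they satisfy Assumptions~\ref{ass:lip} and~\ref{ass:pl}. They satisfy Assumption~\ref{ass:drift} if $t$ and $\ell$ each change by at most $\Delta/\tau$ per step. The rest field has $(t,\ell)=(0,\ell_0)$. It does not depend on the path, because $\gamma$ vanishes up to $\Delta/8\ge2\ell_0+1$. From now on positions are measured in units of $w$.

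Number the steps of the episode $h=0,\dots,\lfloor K\tau/\Delta\rfloor$, and put $t_h=h\Delta/\tau$. Consider two schedules for $\ell$, a long one and a short one:
\[
\ell^{\rm long}_h=\max\{\ell_0,t_h\},\qquad\ell^{\rm short}_h=\min\{\Delta,\ell^{\rm long}_h\}.
\]
Let batch $i$ consist of the steps with $i\tau\le h<(i+1)\tau$. We play round $i$ of the game for batch $i$, and show the following by induction. The positions and readings in batch $i$ are the same under both schedules and under every continuation of the game after round $i$.

By the delay, the positions in batch $i$ depend only on readings taken before that batch. These are already fixed. There are at most $N$ such positions $x=(x_1,x')$. Let the opponent name the points $(x_1/\Delta,\ x'/(\theta\Delta))$. The evader's reply fixes $\gamma$ up to $(i+1)\Delta$. Since $i\Delta\le t_h<(i+1)\Delta$, the first and third terms of \eqref{eq:field} are then fixed on all of $\R^d$ for this batch. For the second term there are three cases.
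\begin{itemize}
\item On the half-space $x_1\le(i+1)\Delta$, the vector $Y(u)$ is fixed and $u\le\Delta$. The two values of $\ell$ are equal or both at least $\Delta$, so they give the same $a(u)$. The term is thus fixed on this closed half-space, and by continuity so is its gradient.
\item If $\Delta<x_1-i\Delta<2^J\Delta$, then $W\le2(x_1-i\Delta)$, and \eqref{eq:clear} gives
\[
\|x'-\gamma(x_1)\|>\theta\rho\sqrt{\Delta(x_1-i\Delta)}\ge2\sqrt W .
\]
By \eqref{eq:Yclose}, $\|x'-Y(u)\|>\sqrt W$. The term vanishes near $x$.
\item If $x_1-i\Delta\ge2^J\Delta$, then $u>(\kappa-1)\Delta\ge2K+1$. Again the term vanishes near $x$.
\end{itemize}
This completes the induction, for values and for gradients. After the last batch the opponent names no points, which determines the rest of $\gamma$.

At the last step $t_h>K-\Delta$, and agent $1$ is in the same position under both schedules. By Lemma~\ref{lem:valley}(c), the first coordinates of the two minimisers differ by at least $t_h-\Delta-1\ge K/2$. Choose the schedule whose minimiser is farther from agent $1$. In the original units that distance is at least $Kw/4$, so
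\[
M^2\ge\frac{K^2w^2}{16}=\frac{\kappa\eta\tau}{32\,C_1^4\,s\Delta}.
\]
Together with \eqref{eq:first}, this proves \eqref{eq:lower}. \qed

\end{document}
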